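# Exact Dimension Correction for Latent Class and Hierarchical Latent Class Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The complexity of a graphical model with hidden variables is measured by its effective dimension. Kočka & Zhang (2002) reduced the effective dimension of a hierarchical latent class (HLC) model to that of latent class (LC) models, for which they gave an upper bound. We prove that this bound is exact, for every number of hidden states, whenever the product of all observed cardinalities except the two largest exceeds an absolute constant. This proves the Abo–Ottaviani–Peterson conjecture on secant varieties of Segre varieties outside finitely many two-parameter families. It also gives a closed formula for HLC models whose local models satisfy the same condition.

## 1 INTRODUCTION

Scores such as BIC charge a model for its parameters. When some variables are hidden, different parameter values may describe the same observed distribution. Geiger *et al.* (1996) therefore replaced the number of parameters by the rank of a Jacobian matrix, the *effective dimension*.

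Kočka & Zhang (2002) expressed the effective dimension of an HLC model through its local LC models. For LC models they proved an upper bound. It agreed with their numerical computations except for the models 3:2,2,2,2 and 4:3,3,3. They did not prove a matching lower bound.

The missing bound is a classical problem, because an LC model has the dimension of a secant variety of a Segre variety (Garcia *et al.* 2005). Abo *et al.* (2009) proposed a complete list of exceptions. Their conjecture says that the bound can fail to be exact only for the observed cardinalities $(q,q,3)$ with $q$ odd, $(4,4,3)$ and $(q,q,2,2)$. Friedland (2012) made a related conjecture on the generic rank of three-way tensors.

Strassen (1983) and Lickteig (1985) settled families with three observed variables, including equal cardinalities. Catalisano *et al.* (2011) settled binary variables. Abo *et al.* (2009) treated at most six hidden states, the unbalanced case in which one cardinality is extremely large, and most numbers of hidden states for equal cardinalities. The strongest general result we know is due to Blomenhofer & Casarotti (2023). It leaves open an interval of hidden cardinalities around the value at which the model should become complete. The length of this interval grows with the sum of the observed cardinalities.

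In this paper we close that interval. Let the observed cardinalities be $a_1\ge\dots\ge a_n$. We show that there is an absolute constant $C$ such that the bound of Kočka & Zhang is exact whenever
$$a_3a_4\cdots a_n\ge C .$$
There is no condition on $a_1$, on $a_2$ or on the number of hidden states. The conjecture implies that $C=5$ works. Our constant is large and we do not compute it.

Section 2 collects definitions and known results. Section 3 treats LC models and Section 4 treats HLC models.

## 2 BASIC CONCEPTS

In this section we fix notation, state the results that we use or extend, and translate the problem into linear algebra.

### 2.1 LC AND HLC MODELS

An *HLC model* is a tree-structured Bayesian network with observed leaves and hidden inner nodes. An *LC model* has one hidden node. We denote it by $r:a_1,\dots,a_n$, where $r$ is the hidden cardinality and $a_1\ge\dots\ge a_n\ge2$. Put
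$$M_k=\prod_{i>k}a_i,\qquad d_k=\sum_{i>k}(a_i-1),$$
$$a=a_1,\quad b=a_2,\quad c=M_2,\quad M=M_1,\quad d=d_1,\quad D=a+d,\quad \mu=M/D,\quad w=M-r .$$
The *standard dimension* is $ds=rD-1$. The complete model has dimension $dc=aM-1$.

Each hidden node of an HLC model forms a *local LC model* with its neighbours. The HLC model is *regular* if $r\le M$ in every local model, with strict inequality when the node has two neighbours and at least one of them is hidden.

### 2.2 EFFECTIVE DIMENSION

The *effective dimension* $de$ is the generic rank of the Jacobian of the map from the parameters to the observed distribution.

For $n=2$ it equals $r(a+b-r)-1$ if $r\le b$, and $ab-1$ otherwise (Settimi & Smith 1998). Merging the observed variables of any LC model into two groups gives a model of this kind. Let $dp$ be the least effective dimension obtained in this way.

THEOREM 1 *(Kočka & Zhang 2002; see also Zhang & Kočka 2004)*
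*Every LC model satisfies $de\le db:=\min(ds,dc,dp)$. For a regular HLC model, $ds-de$ is the sum of the differences $ds-de$ of its local LC models.*

THEOREM 2 *(Catalisano et al. 2011)*
*If $a=2$ and $n\ge5$, then $de=\min(ds,dc)$.*

THEOREM 3 *(Blomenhofer & Casarotti 2023)*
*If $|r-aM/D|\ge D$, then $de=\min(ds,dc)$.*

Theorem 3 is stated only for comparison.

### 2.3 TANGENT SPACES

The Jacobian is polynomial, so we may work over $\mathbb C$. Let $V_i=\mathbb C^{a_i}$ and $V=V_2\otimes\dots\otimes V_n$. A *point* is a tensor of rank one, and $Y_k$ is the set of points of $V_{k+1}\otimes\dots\otimes V_n$. A *monomial* is a product of basis vectors. The *tangent space* $T_y$ is spanned by the tensors that differ from the point $y$ in at most one factor. For $y\in Y_k$ it has dimension $d_k+1$. *General* means outside a proper algebraic subset.

By Terracini's lemma, $de+1$ is the dimension of
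$$\Sigma=\sum_{i=1}^r\,(V_1\otimes y_i+\alpha_i\otimes T_{y_i})$$
for general $\alpha_i\in V_1$ and $y_i\in Y_1$. We use three elementary facts.

* **(F1)** The dimension of a span is lower semicontinuous. To bound it from below, we may specialize the parameters. We may also let them depend on $\varepsilon$ and count independent limits of vectors of the span.
* **(F2)** General points are independent modulo any fixed subspace until the space is full, because points span the space.
* **(F3)** Let $y=\beta\otimes\gamma\otimes z(\varepsilon)$ and $y'=\beta'\otimes\gamma'\otimes z'(\varepsilon)$, with $z-z'=\varepsilon^k(v+O(\varepsilon))$. Then $\beta\otimes\gamma'\otimes v$ is a limit of vectors of $T_y+T_{y'}$. Indeed, $\beta\otimes\gamma'\otimes z\in T_y$ and $\beta\otimes\gamma'\otimes z'\in T_{y'}$.

In the space of $s\times s'$ matrices, the tangent spaces at $p$ points with independent factors span a *cross* of dimension $p(s+s'-p)$. This is $p(p-1)$ less than the sum of their dimensions. We use (F3) to recover the lost vectors.

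For $r\le M$, let $S$ be the span of the $y_i$ and let $W=V/S$. Let $\bar T_i$ be the image of $T_{y_i}$ in $W$. By (F2), $\dim W=w$ and $\dim\bar T_i=\min(d,w)$. Hence
$$\dim\Sigma=ra+\dim\sum_i\alpha_i\otimes\bar T_i\ \le\ ra+\min\{rd,\ \min(r,a)\,w\}.\tag{1}$$
Equality is immediate if $w\le d$ or $r\le a$. These cases are well known (see Abo *et al.* 2009).

## 3 DIMENSION OF LC MODELS

In this section we prove equality in (1) when $c$ is large. Throughout, $n\ge3$, and $O^*(x)$ denotes a quantity bounded by $x$ times a fixed polynomial in $n$.

We first choose a large absolute constant $n_0$. We then choose a large polynomial $\Lambda=\Lambda(n)$ with positive integer coefficients, and finally the constant $C$. The cases $\mu\ge\Lambda$ and $\mu\le\Lambda$ need different arguments.

### 3.1 MODELS WITH LARGE $\mu$

Assume $\mu\ge\Lambda$. We show that $\dim\Sigma=\min(rD,aM)$. It suffices to treat $r=\lfloor a\mu\rfloor$ and $r=\lceil a\mu\rceil$, since independence passes to smaller $r$ and fullness to larger $r$. By Theorem 2 we may assume $a\ge3$.

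We start from the splitting method (Strassen 1983, Bürgisser *et al.* 1997, Abo *et al.* 2009). It moves each $\alpha_i$ to a basis vector $v_j$, $j\in\mathbb Z/a$. We then say that $y_i$ belongs to *slice* $j$. Each point puts a load $d$ on a slice of capacity $w$, so dimensions are lost when $d$ does not divide $w$. We avoid this loss by transferring load between slices.

LEMMA 3.1
*Suppose each slice has balance $p$ or $-q$, where $p,q$ are positive integers with $p+q=d$. There is a list of integer transfers between slices after which no two balances have opposite signs. Each amount is at most $d$, each slice takes part in at most four transfers, and the distinct amounts sum to at most $9d$.*

**Proof:** Regard the balances as tokens, and merge tokens by adding their values. Suppose the nonzero tokens take two values of opposite signs, with absolute values $p\ge q$. Let $h=\lfloor p/q\rfloor$. For each large token in turn, merge $h$ small tokens into one, or all the remaining small tokens if there are fewer. Merge the result with the large token. If opposite signs remain at the end of this round, the absolute values are $q$ and $p-hq$, and we repeat.

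Build a group of $h$ tokens from two groups of $h/2$ if $h$ is even, and from groups of $h-1$ and $1$ if $h$ is odd. By induction, the distinct group sizes involved sum to at most $4h$. The numbers $hq$ of the successive rounds sum to at most $d$. The large value of a later round is the small value of the previous round, and there is at most one incomplete group. So the distinct absolute values that are merged sum to at most $d+4d+4d$.

The merges form a binary forest with $a$ leaves. Assign each leaf to its own slice, and assign the inner nodes to distinct slices. Transfer the value of each child to the slice of its parent. A negative value is transferred in reverse, and transfers within a slice are omitted. Each final balance is a sum of values of roots. □

Transfers are carried out by sets of points in special position, which we call *clusters*. There are two kinds.

* For $b\ge3$, a cluster $Z$ of *size* $\nu$, $2\le\nu\le b$, consists of points $\beta_i\otimes\gamma_i\otimes z$, $i\le\nu$. The $\beta_i\in V_2$ and $z\in Y_3$ are general, with $z=1$ if $n=3$. The $\gamma_i$ are general in a general plane $L\subset V_3$. Put $K_Z=\langle\beta_1,\dots,\beta_\nu\rangle\otimes L\otimes z$.
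* For $b=2$, a cluster has *size* $\nu=1$. Identify $V_2,V_3,V_4$ in a general way. The cluster consists of three points $u_i^{\otimes3}\otimes z$, with the $u_i$ and $z\in Y_4$ general. Put $K_Z=\mathrm{Sym}^3\mathbb C^2\otimes z$.

Let $S_Z$ be the span of $Z$. In both cases, distinct points $y,y'\in Z$ satisfy $S_Z\subset K_Z\subset S_Z+T_y$, and
$$\dim K_Z=|Z|+\nu,\quad \dim(S_Z+T_y)=|Z|+d,\quad \dim(S_Z+T_y+T_{y'})=|Z|+2d-\nu.\tag{2}$$
For the last equality, note that $T_y+T_{y'}$ contains $K_Z$. Its dimension is $2d$ in the first case and $2d+2$ in the second.

A *design* consists of $r$ points, assigned to slices so that slice $j$ has
$$m_j=\lfloor jr/a\rfloor-\lfloor(j-1)r/a\rfloor\le\lceil\mu\rceil$$
of them. Some of the points form clusters. The others are general and are called *ordinary*.

Each cluster is divided into *links* and single points, called *fillers*. A link from $j$ to $j'\ne j$ is a pair of points of slice $j$, labelled with $j'$. Its size is the size of its cluster. We require:

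**(S)** Within a cluster, the slices involved in different links or fillers are distinct. If $n=3$, they are also not consecutive.

For $n\ge4$, the *load* $\lambda_j$ is $m_jd$, minus the sizes of the links leaving $j$, plus the sizes of the links entering $j$. For $n=3$ we also add $g_{j-1}-g_j$, where $g_j$ counts the ordered pairs of distinct points of slice $j$ that do not form a link. In both cases $\sum\lambda_j=rd$.

LEMMA 3.2
*There is a design in which no two of the numbers $\lambda_j-w$ have opposite signs, every slice contains $O^*(1)$ cluster points, and every cluster has size at most $b_0=\max(3,\lfloor b/6\rfloor)$.*

**Proof:** Let $m=\lfloor r/a\rfloor$. If the balances $m_jd-w$ take both signs, apply Lemma 3.1. For $n=3$, add a transfer of $2m\le d$ from $j+1$ to $j$ whenever $m_j=m+1$. These transfers cancel the terms $g_{j-1}-g_j$ that are present without links.

We realize a transfer of $f$ from $j$ to $j'$ by $O(n)$ links. If $b=2$, use $f$ links of size 1. Otherwise cut $f$ into pieces $g\le b_0-2$, all but one of them equal to $b_0-2$. For each piece use a link of size $g+2$ from $j$ to $j'$, and correct it as follows.

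* If $n\ge4$, add a link of size 2 from $j'$ to $j$.
* If $n=3$, a link of size $\nu$ from $j$ to $j'$ moves $\nu-2$ units from $j$ to $j'$, and two units from $j+1$ to $j'$. So a link of size 2 can move two units from any slice $i$ to any slice except $i-1$. At most two such links return the two units from $j'$ to $j+1$.

Each slice is involved in $O(n)$ links, and the distinct link sizes sum to $O(d)$.

Group the links of size $\nu$ greedily into clusters of at most $\max(1,\lfloor\nu/2\rfloor)$ links, respecting (S). A link conflicts with $O(n)$ others, so only $O(n)$ clusters of each size are not full. After fillers are added, a full cluster has at most three points per link. Hence there are $O^*(a+d)=O^*(a)$ cluster points.

Condition (S) leaves at least $a/3$ slices available for each filler. Choose the available slice with the fewest cluster points. Every slice then has $O^*(1)$ cluster points, which is less than $m_j$ because $\mu\ge\Lambda$. Complete the design with ordinary points. □

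Let $U_j\subset V$ be spanned by all $r$ points, the spaces $T_y$ for $y$ in slice $j$, and the spaces $K_Z$ of the links entering $j$. For $n=3$, include also the $g_{j-1}$ vectors $\beta_i\otimes\gamma_{i'}$ given by the unlinked pairs of slice $j-1$.

LEMMA 3.3
*For the design of Lemma 3.2, $\dim U_j=\min(M,r+\lambda_j)$.*

**Proof:** For $n\ge4$, condition (S) shows that each cluster contributes to $U_j$ either $S_Z$ or one of the three spaces in (2). By (F2) it is then enough to prove the following.

$(*)$ *These contributions and the tangent spaces at the ordinary points of slice $j$ form a direct sum.*

By (F1) we may move each summand separately by $\prod GL(V_i)$. The proof has three parts, according to the value of $n$.

**I. Let $n\ge n_0$.** Put $x_k=M_k/D$, $t_k=\lceil x_k\rceil$ and $s_k=\sum_{i<k}(a_i-1)$. Then $t_k=\lceil t_{k-1}/a_k\rceil$. For $2\le k\le n-2$ we have
$$t_kd_k+t_{k-1}<M_k-x_ks_k+d_k+1,\qquad x_ks_k\ge x_k(a-1)\ge\frac{M_k}{n+1},\qquad \frac{d_k}{M_k}\le\frac{n-k}{2^{n-k}}.\tag{3}$$
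The last inequality holds because $d_k/M_k$ is largest for binary factors.

It follows that $t_kd_k+t_{k-1}\le M_k$. For $k\le(n+1)/2$ this is immediate from (3). For larger $k$ with $x_k\ge1$, use $s_k\ge d_k$. If $x_k<1$, then $t_k=1$, $d_k\le\lfloor M_k/2\rfloor$ and $t_{k-1}\le\lceil M_k/2\rceil$.

We claim that the tangent spaces at $t_{k-1}$ general points of $Y_{k-1}$ are independent for $2\le k\le n-2$. Move the $V_k$-factors of the points to basis vectors, as evenly as possible. The space splits into $a_k$ *layers*, each a copy of the span of $Y_k$. Layer $i$ receives $p_i\le t_k$ tangent spaces, and one general point from each of the other $t_{k-1}-p_i$ tangent spaces. These fit into the layer by the inequality just proved. So the claim for $k$ follows from the claim for $k+1$.

In the initial case $k=n-2$ the layers are matrix spaces. Move the points of layer $i$ towards layer $i+1$, cyclically, with distinct velocities. By (F3), layer $i$ contains in the limit a cross on $p_i$ points and a general $p_{i-1}\times p_{i-1}$ block. These are independent because $t_k\le\lceil a_n/3\rceil\le a_n/2$. Together with the remaining general points, the layer has
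$$p_i(d_k+1-p_i)+p_{i-1}(p_{i-1}-1)+t_{k-1}\le t_kd_k+t_{k-1}\le M_k$$
independent vectors. The left sides sum to $t_{k-1}(d_{k-1}+1)$, which proves the claim.

Now include the clusters. For $k=2,3,4$, a *$k$-box* is a product of planes in $V_{k+1},\dots,V_4$ with a point of $Y_4$. Thus a 4-box is a point. Each cluster lies in $V_2\otimes Q$ for a 2-box $Q$. If it has points $y$ in slice $j$, enlarge its contribution to $V_2\otimes Q+\sum T_y$. There are $O^*(1)$ such clusters. Enlarge any other contribution to $B\otimes Q$, where $B$ is spanned by the $V_2$-factors of the cluster.

Split $V_2$ into layers. Assign the points of slice $j$ to the layers cyclically, with linked points consecutive. Assign bases of the spaces $B$ cyclically as well. Each layer then holds points, at most $t_2$ tangent spaces, and at most $u_2=O^*(a/b)$ 2-boxes. A box may be attached to the tangent space at one of its points, and we treat their sum as one summand.

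Split $V_3$ and then $V_4$ in the same way. A box goes to two consecutive layers, and attached boxes are placed first. A layer at level $k\le4$ holds at most $t_k$ tangent spaces and at most $u_k$ boxes, where $u_k\le2u_{k-1}/a_k+4$. Hence $u_k=O^*(1+x_ka/\mu)$.

For large $n_0$ and $\Lambda$, (3) gives $d_k+4u_k\le x_ks_k$, and so
$$t_kd_k+t_{k-1}+4u_k\le M_k .$$
At each level, therefore, the single points can be set aside by (F2). At level 4 only tangent spaces remain, and these are independent by the claim. This proves $(*)$.

In the remaining parts $n<n_0$. So $O^*$ means $O$, and both $\mu$ and $a_3\ge(2\mu)^{1/(n-2)}$ are as large as we wish. Put $x=ba_3/D=\mu/M_3$. Since $D\ge2b+a_3-2$, we have $x<a_3/2$ and $x\le0.35\,b$. We view $V_2\otimes V_3$ as $b$ *rows*, each a copy of $V_3$.

**II. Let $n=3$.** From $r\le a\mu+1$ we get $2r\le aa_3$. Hence $m_j+m_{j-1}\le\lceil2r/a\rceil\le a_3$.

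Place the points of slices $j$ and $j-1$ in distinct rows. At least $b/4$ rows remain. Spread the other cluster points cyclically over these rows, cluster by cluster. The tangent spaces of slice $j$ span a cross. Modulo this cross, each row outside slice $j$ has dimension $a_3-m_j$.

The row of a point of slice $j-1$ receives at most $m_{j-1}$ vectors, all among the $\gamma_i$ of that slice. By (S), no cluster has points in both slices, so these vectors are independent modulo the cross.

Any other cluster point adds to its row:

* no vector, if its cluster has a link leaving $j$;
* the plane $L$, if its cluster has a link entering $j$;
* one vector otherwise.

Different points in a row belong to different clusters. The row receives $O(a/b)=O(a_3/\mu)$ vectors, which is less than $a_3/4$. So these vectors are independent too.

The cross has dimension $m_j(d+1)-m_j(m_j-1)$, and each link leaving $j$ absorbs $\nu-2$ further points. Together with the remaining ordinary points, we have therefore listed exactly $r+\lambda_j$ vectors. Now apply (F2).

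**III. Let $4\le n<n_0$.** The monomials $z\in Y_3$ split $V$ into *cells* $V_2\otimes V_3\otimes z$. Two cells are *adjacent* if their monomials differ in one factor. Move each cluster into a cell, with $O(a/M_3+b)$ cluster points per cell. Then distribute the ordinary points of slice $j$, so that each cell has at most $t=x+O(1)$ points of slice $j$.

Let $\sigma$ shift the $V_4$-index of a cell cyclically by $1$. Let $\sigma'$ shift it by $-1$ if $a_4\ge3$. If $a_4=2$ and $n\ge5$, let $\sigma'$ shift the $V_5$-index. In the remaining case $M_3=2$, put $\sigma'=\sigma$.

In each cell $z$, divide the points of slice $j$ into two halves of size at most $t/2+1$, without separating links. Move one half by $\varepsilon$ towards $\sigma'z$. Also move every point by $\varepsilon^2\theta$ towards $\sigma z$, with scalars $\theta$ that are distinct except within links. A cluster moves with its points. The limit contains:

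* the crosses and the cluster vectors, as in Part II;
* for each point of slice $j$, a copy in each of the $d_3$ adjacent cells;
* by (F3), a vector $\beta_i\otimes\gamma_{i'}$ for each unlinked ordered pair of points of slice $j$ in a cell $z$. It lies in $\sigma z$ if the two points are in the same half, and in $\sigma'z$ otherwise.

The number of these vectors is the dimension required by $(*)$. It remains to check their independence in one cell.

The cell receives vectors of the third kind from at most two source cells. If $M_3=2$ there is one source, and the two cells have at most $\lceil\mu\rceil\le a_3$ points of slice $j$ together. We then place the rows as in Part II.

Otherwise each source point fills its row with at most $t/2+2$ vectors. If $2t+4\le a_3$, let the two sources share $t$ rows outside the cross. If $2t+4>a_3$, then $x\ge a_3/2-O(1)$, which forces $b>10a_3$. We then give the sources separate rows.

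In all cases the rows have room modulo the cross, and at least $b/4$ rows remain. The other cluster points put $O(a_3/\mu+1)$ vectors into each remaining row. These are independent as in Part II.

The copies coming from the other adjacent cells are general points. The total number of vectors in the cell is at most
$$t(d+1)+t^2+4t+O(a/M_3+b)=xd+x^2+O(xa/\mu+b).$$
Since $x\le0.35\,a$ and $xa\ge ba_3/n$, this is less than $x(a+d)=ba_3$. So (F2) applies. □

LEMMA 3.4
*If $\mu\ge\Lambda$, then $\dim\Sigma=\min(rD,aM)$.*

**Proof:** Take the design of Lemma 3.2, and give each point of slice $j$ the vector $\alpha=v_j$. If $n=3$, add $\varepsilon\theta v_{j+1}$, with scalars $\theta$ that are distinct except within links. For the second point of a link to $j'$, add also $\varepsilon^2v_{j'}$.

For both points of a link, $\Sigma$ contains $\alpha\otimes K_Z$. Subtracting, we see that it contains $v_{j'}\otimes K_Z$. Together with (F3), this shows that the limit of $\Sigma$ contains $\bigoplus_j v_j\otimes U_j$. By Lemma 3.3, this space has dimension
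$$\sum_j\min(M,r+\lambda_j)=\min(aM,\ ra+rd).$$
The equality holds because no two of the numbers $\lambda_j-w$ have opposite signs. □

### 3.2 MODELS WITH SMALL $\mu$

Assume now that $\mu\le\Lambda$, and that $c$ exceeds a sufficiently large polynomial in $n$. Since $d\le nb$ and $a\ge bc/\Lambda-d$, the ratio $a/d$ exceeds any prescribed polynomial in $n$. In particular, $r\le M\le2\Lambda a$.

It suffices to prove equality in (1) for
$$d<w\le2\Lambda d\quad\text{and}\quad r>a .$$
Indeed, for $w=2\Lambda d$ we have $rd\le aw$, so equality means that the tangent spaces are independent. This passes to smaller $r$. We may assume $a\ge2w$ and $w>4$. Put $e=w-d$.

We first show that a defect forces a subspace of $W^*$ to be in special position with respect to every $\bar T_i$. We then show that there is no such subspace.

LEMMA 3.5
*If (1) is strict, there are integers $\rho\ge1$ and $\delta$ with the following properties. For general $y_1,\dots,y_r$, some $U\subset W^*$ of dimension $\rho$ restricts with rank $\delta$ to every $\bar T_i$. Moreover, $\delta<\min(\rho,d)$ and*
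$$(\rho-\delta)(d-\delta)>\frac{\rho(w-\rho)\,e}{16\Lambda^2w}.\tag{4}$$

**Proof:** The annihilator of $\Sigma$ consists of the maps $h:V_1\to W^*$ with $h(\alpha_i)\in\bar T_i^\perp$ for all $i$. Its dimension $k$ exceeds $\max(0,aw-rd)$.

Over a dense open set of pairs $(\alpha,y)$, the annihilators form a vector bundle. This bundle is irreducible and invariant under permutations of the indices. So at its general point, the rank $\delta$ of $U=h(V_1)$ on $\bar T_i$ does not depend on $i$. Let $\rho=\dim U$.

Fix a general $y$, and let $f$ be the dimension of the family of spaces $U$ that occur. Then $f\le\rho(w-\rho)$. Also $f\le\rho e$, because $U$ is spanned by $\rho$ of the vectors $h(\alpha_i)\in\bar T_i^\perp$.

Given $U$, the map $h$ has $a\rho$ parameters. Given $h$, each $\alpha_i$ lies in a subspace of codimension $\delta$. Counting the pairs $(\alpha,h)$ gives
$$k+r\delta\le a\rho+f .$$
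The first bound on $f$ yields $r(d-\delta)>(w-\rho)(a-\rho)$. Hence
$$d-\delta>\frac{w-\rho}{4\Lambda}.$$

If $\rho\le d$, use the second bound and $k\ge(\rho/d)(aw-rd)$. This gives $r(\rho-\delta)\ge\rho e(a-d)/d$. If $\rho>d$, then
$$\rho-\delta=(\rho-d)+(d-\delta)\ge\frac{(\rho-d)+(w-\rho)}{4\Lambda}=\frac e{4\Lambda}.$$
In both cases $\rho-\delta\ge\rho e/(4\Lambda w)$, and (4) follows. □

The next lemma says that, on a small subspace, projection from points can imitate a general linear map. Split $V_2=B_0\oplus B_1$ and $V_3=C_0\oplus C_1$ into coordinate subspaces, with $\dim B_1=\lfloor b/2\rfloor$ and $\dim C_1=\lfloor a_3/2\rfloor$. Put $V^{st}=B_s\otimes C_t\otimes V_4\otimes\dots\otimes V_n$.

LEMMA 3.6
*Let $N,q$ be integers with $b\le N\le qb/3$. Let $P\subset V^{00}\oplus V^{01}\oplus V^{10}$ satisfy $0<\dim P\le M/(9q)-b$. Then a general linear map $P\to\mathbb C^N$ extends to a surjection $V\to\mathbb C^N$ whose kernel is spanned by points.*

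**Proof:** Let $b_1=\dim B_1\ge b/3$ and $c_1=\dim V^{11}/b_1\ge c/3$. By Kronecker substitution, $C_1\otimes V_4\otimes\dots\otimes V_n$ contains a curve of points $z(t)$ with coordinates $1,t,\dots,t^{c_1-1}$. So linear forms on $V^{11}$ are $b_1$-tuples $F$ of polynomials of degree less than $c_1$. The value of $F$ at $\beta\otimes z(t)$ is $\beta\cdot F(t)$.

Write $N=q_1+\dots+q_{b_1}$ with $1\le q_l\le q$. Let $G(t)$ be a general $b_1\times b_1$ matrix whose column $l$ has degree $c_1-q_l$. Consider the map $h\mapsto Gh$ on tuples with $\deg h_l<q_l$. Its transpose is a surjection $\Phi:V^{11}\to\mathbb C^N$.

The determinant of $G$ has $b_1c_1-N$ simple roots $t_i$, as a diagonal example shows. Let $\beta_i$ be a left null vector of $G(t_i)$. If $F$ vanishes at all the points $\beta_i\otimes z(t_i)$, then $h=G^{-1}F$ has no poles. The leading coefficients of the columns of $G$ are independent, so $\deg h_l<q_l$. Conversely, every $Gh$ vanishes at these points. Hence they span $\ker\Phi$.

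Let $I\subset V^{11}$ be spanned by the monomials that correspond to the powers $t^{jq-1}$, $1\le j\le\lfloor c_1/q\rfloor-1$. The entries of the matrix of $\Phi|_I$ are distinct coefficients of $G$. So $\Phi|_I$ is a general linear map. Also $\dim I\ge\dim P$.

It remains to map $P$ injectively into $I$. Let $I'\subset V^{10}$ be the copy of $I$ obtained by replacing the basis of $C_1$ with basis vectors of $C_0$. Apply three projections in turn, each fixing the other summands.

1. Project $V^{00}\oplus V^{01}$ onto $V^{00}$, from general points of this tensor product.
2. Project $V^{00}\oplus V^{10}$ onto $I'$, from general points of this tensor product.
3. Project $I'\oplus I$ onto $I$, from the differences of corresponding monomials. These differences are points.

By (F2), the composite $V\to V^{11}$ maps $P$ injectively into $I$. It is the identity on $V^{11}$. Its composite with $\Phi$ has as kernel the sum of the four kernels, which is spanned by points. □

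LEMMA 3.7
*Under the assumptions of this subsection, equality holds in (1).*

**Proof:** Suppose not, and take $\rho,\delta$ from Lemma 3.5. Put
$$p=128\Lambda^2,\qquad \nu=\max\left(1,\left\lfloor \frac w{2e}\right\rfloor\right)\ge\frac w{4e},\qquad H=p\nu,\qquad N=w+H,\qquad q=\lceil3N/b\rceil .$$
Then $q=O^*(1)$ and $H\le r$. We first specialize $H$ of the points. We then prove an independence property, and finally count dimensions.

**I.** Write $V=V'\otimes V''$, where $V'=V_2\otimes V_4\otimes\cdots$ and $V''=V_3\otimes V_5\otimes\cdots$. Both spaces have dimension at least $\sqrt c$.

The monomials of $B_0\otimes V_4\otimes V_6\otimes\cdots$ form a grid. Cut it into $2^k$ subgrids by $k$ rounds of halving a side, where $36pq\le2^k<72pq$. Each subgrid contains at least a fraction $3^{-k}$ of the grid, and $3^k=O^*(1)$. Let $Q'_1,\dots,Q'_p$ be the spans of the $p$ smallest subgrids. Define $Q''_1,\dots,Q''_p$ in $C_0\otimes V_5\otimes V_7\otimes\cdots$ in the same way. The space
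$$P=\sum_{g=1}^p\,(Q'_g\otimes V''+V'\otimes Q''_g)$$
has dimension at most $M/(18q)$, so Lemma 3.6 applies to it. Since $c$ is large, every $Q'_g$ and $Q''_g$ has dimension at least 2, and $\dim(Q'_g\otimes Q''_g)\ge\nu+2d+2$.

Let $y_1,\dots,y_H$ consist of $p$ *groups*, where group $g$ is a set of $\nu$ general points of $Q'_g\otimes Q''_g$. Let $\tilde P=P/\langle y_1,\dots,y_H\rangle$, and let $\tilde T_i\subset\tilde P$ be the image of $T_{y_i}$.

Let $Q'_0$ and $Q''_0$ be spanned by the unused monomials of $V'$ and $V''$. Then $\tilde P$ is the direct sum of *cells*, namely the images of the spaces $Q'_g\otimes Q''_{g'}$ with $(g,g')\ne(0,0)$. The spaces $\tilde T_i$ of group $g$ have components only in cells with an index equal to $g$. So each cell meets at most two groups.

Two points $y,y'$ of a group differ in at least two factors. Thus $y'\notin T_y$ and $\dim(T_y\cap T_{y'})\le2$. By (F2), the other points of the group are independent modulo $T_y+T_{y'}$. Consequently
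$$\dim\tilde T_i=d,\qquad\dim(\tilde T_i\cap\tilde T_j)\le2\quad\text{for distinct }i,j\text{ in one group.}\tag{5}$$

Consider the tuples $(y_1,\dots,y_r)$ that are independent and satisfy $\dim\bar T_i=d$ for $i\le H$. They form an irreducible variety. On this variety, the existence of a $\rho$-dimensional $U\subset W^*$ of rank at most $\delta$ on $\bar T_1,\dots,\bar T_H$ is a closed condition, because Grassmannians are complete. By Lemma 3.5 the condition holds for every such tuple.

Choose $y_{H+1},\dots,y_r$ as a basis of the kernel in Lemma 3.6. The induced map $\tilde P\to W$ is then general. We conclude that for a general linear map $\varphi:\tilde P\to W=\mathbb C^w$, there is a surjection $\pi:W\to\mathbb C^\rho$ such that $\pi\varphi$ has rank at most $\delta$ on every $\tilde T_i$.

**II.** We claim that, for general $\varphi$, the spaces $(\varphi\tilde T_i)^\perp$ of one group are independent. Suppose that the first $j-1$ are independent and the first $j$ are not. Take a nontrivial relation $f_1+\dots+f_j=0$ with $f_i\in(\varphi\tilde T_i)^\perp$. Consider
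$$\Psi_\varphi:\ \tilde T_1\oplus\dots\oplus\tilde T_j\to W^j/\text{diagonal},\qquad(u_i)\mapsto(\varphi u_i).$$
Its kernel has dimension at least $w-je\ge w/2$. An element of the kernel is determined by $u_j$.

The map $\Psi_\varphi$ depends linearly on $\varphi$, and its rank is maximal at a general $\varphi$. Therefore $\Psi_\psi(\ker\Psi_\varphi)\subset\operatorname{im}\Psi_\varphi$ for every $\psi$. The form $(f_i)$ vanishes on this image. So every element of the kernel satisfies $\sum f_i(\psi u_i)=0$ for all $\psi$, that is,
$$\sum_{i<j}(u_i-u_j)\otimes f_i=0 .$$
The nonzero $f_i$ with $i<j$ are independent, and there is at least one of them. For such an $i$ we get $u_i=u_j$ throughout the kernel. Hence $\dim(\tilde T_i\cap\tilde T_j)\ge w/2>2$, contrary to (5).

**III.** Consider the maps $\tilde P\to\mathbb C^\rho$ of rank at most $\delta$ on every $\tilde T_i$. Divide them according to these $H$ ranks, and then into irreducible components. By Part I, one component $\mathcal D$ contains a map $\pi\varphi$ for general $\varphi$. The set $\mathcal D$ is invariant under $GL_\rho$, and $\ker\pi$ has $\rho(w-\rho)$ parameters. Hence $\mathcal D$ has codimension at most $\rho(w-\rho)$ in $\operatorname{Hom}(\tilde P,\mathbb C^\rho)$.

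Fix $\chi=\pi\varphi\in\mathcal D$ with $\varphi$ general. Put
$$R_i=\tilde T_i\cap\ker\chi,\qquad F_i=(\chi\tilde T_i)^\perp .$$
Then $\dim R_i\ge d-\delta$ and $\dim F_i\ge\rho-\delta$. The ranks are constant on $\mathcal D$, so every tangent vector to $\mathcal D$ at $\chi$ maps $R_i$ into $\chi\tilde T_i$. In other words, it is annihilated by $R_i\otimes F_i$. Therefore
$$\dim\sum_iR_i\otimes F_i\le\rho(w-\rho).\tag{6}$$

Order the cells, and filter $\tilde P$ accordingly. Let $R_i^\tau$ be the graded piece of $R_i$ in the cell $\tau$. The left side of (6) is at least $\sum_\tau\dim\sum_iR_i^\tau\otimes F_i$.

The map $\pi^*$ embeds $F_i$ in $(\varphi\tilde T_i)^\perp$. By Part II, the $F_i$ of one group are thus independent, and the terms of one group form a direct sum. At most two groups meet a cell, and we keep the larger of their contributions. By (4), the left side of (6) is at least
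$$\tfrac12H(d-\delta)(\rho-\delta)>\frac12\cdot128\Lambda^2\cdot\frac w{4e}\cdot\frac{\rho(w-\rho)e}{16\Lambda^2w}=\rho(w-\rho).$$
This contradicts (6). □

### 3.3 THE EXACT DIMENSION

Together, the two cases give the main result.

THEOREM 4
*There is an absolute constant $C$ with the following property. Every LC model $r:a_1,\dots,a_n$ with $n\ge3$, $a_1\ge\dots\ge a_n\ge2$ and $a_3\cdots a_n\ge C$ satisfies $de=db$. Explicitly,*
$$de=ra+\min\{rd,\ \min(r,a)(M-r)\}-1\quad\text{for }r\le M,$$
*and $de=aM-1$ for $r\ge M$.*

**Proof:** Since $c\ge2^{n-2}$, a large enough $C$ makes $c$ exceed the polynomial required in Section 3.2. Lemmas 3.4 and 3.7 then give equality in (1). For $r\ge M$ we have $S=V$, so $\Sigma$ is the whole space.

The resulting value is $ds$, or $dc$, or the effective dimension of the merged model $r:a,M$. Each of these is at least $db$, and $de\le db$ by Theorem 1. □

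COROLLARY 3.1
*The equality $de=db$ holds for all LC models with at least $2+\log_2C$ observed variables. For equal observed cardinalities $q$, it holds for all $r$ except possibly for finitely many pairs $(q,n)$.*

The least $r$ with $de=dc$ is the generic rank of complex tensors of the given format. The next corollary therefore includes Friedland's conjecture for all three-way formats whose smallest dimension is at least $C$.

COROLLARY 3.2
*If $a_3\cdots a_n\ge C$, the generic rank of complex $a_1\times\dots\times a_n$ tensors is $\lceil aM/D\rceil$ when $a\le M-d+1$, and $\min(a,M)$ otherwise.*

## 4 DIMENSION OF HLC MODELS

In this section we turn the decomposition in Theorem 1 into a formula. For a hidden node $X$, let $r_X,a_X,M_X,d_X$ be the numbers $r,a,M,d$ of its local LC model.

THEOREM 5
*Consider a regular HLC model. Suppose that each hidden node either has two neighbours or has a local LC model satisfying the condition of Theorem 4. Then*
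$$de=ds-\sum_{X\text{ hidden}}\max\{0,\ r_Xd_X-\min(r_X,a_X)(M_X-r_X)\}.$$

**Proof:** Regularity gives $r_X\le M_X$. If $X$ has at least three neighbours, Theorem 4 shows that its summand is the difference $ds-de$ of its local model. If $X$ has two neighbours, the summand is $r_X(r_X-1)$. This is again the local difference, by the formula of Settimi & Smith. Now apply Theorem 1. □

## 5 CONCLUSIONS

We have shown that the upper bound of Kočka & Zhang is the true effective dimension of an LC model whenever $a_3\cdots a_n\ge C$. For these models, and for regular HLC models built from them, the dimension correction needs no Jacobian computation.

The result does not settle the whole conjecture of Abo *et al.* It leaves finitely many tuples $(a_3,\dots,a_n)$, each with $a_1$ and $a_2$ free. All known exceptions lie in these families. Since our constant is large, the small models common in applications lie there too, and they still require the earlier results or a numerical computation.
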